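# The minimum time problem for symmetric systems with time delay, without the Petrov condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the minimum time functional $T$ of the system $y'(t)=f(y(t-\tau),u(t))$ in $\mathbb R^n$ behaves when the Petrov condition fails. We assume that $f$ is Lipschitz in the state, that the velocity sets are convex and symmetric, and that the delay is small. The set attainable from rest in time $n\tau$ then lies between two members of an explicit family of convex sets, with constants depending only on $n$. At a boundary point of a convex target where a rank condition holds, $T$ jumps by exactly $(\kappa-1)\tau$ for an explicit integer $\kappa\le n$. The Petrov condition is the case $\kappa=1$. For analytic driftless systems, the orbits are open subsets of affine subspaces. If, in addition, the fields are affine or periodic, we determine $T+\tau$ on constant histories up to a constant factor, uniformly as $\tau\to0$.

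**2020 Mathematics Subject Classification:** 34K35, 49N60, 93B03, 93B05

## 1. Introduction

Consider first the undelayed control system
$$y'(t)=f(y(t),u(t)),\qquad y(t)\in\mathbb R^n,\quad u(t)\in U,\tag{1.1}$$
with a closed target $\mathcal K$ and minimum time function $T_0$. The Petrov condition [15] requires that, at every point near $\mathcal K$, some admissible velocity approaches $\mathcal K$ at a definite rate. It makes $T_0$ locally Lipschitz and, with more smoothness, semiconcave [6]. The condition often fails, for instance when $\mathcal K$ is a point and the velocities span a proper subspace. For driftless systems a second theory then applies: Lie brackets supply the missing directions, and the ball-box theorem gives Hölder estimates for $T_0$. See [13], and [8, 12] for nonsmooth fields.

Our subject is the delayed system
$$y'(t)=f(y(t-\tau),u(t))\quad(t\ge0),\qquad y=x\ \text{ on }[-\tau,0],\tag{1.2}$$
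whose minimum time $T$ is a functional of the history $x$. Continelli and Pignotti [7] extended the first theory to (1.2). Under the Petrov condition and for small $\tau$, they proved that $T$ is locally Lipschitz and, for regular data, semiconcave on sets of Lipschitz histories. We ask what replaces the second theory.

The closest earlier work is that of Califano, Li and Moog [3–5]. They found that a delay can make a driftless system with one input accessible, and they characterized accessibility by algebraic rank conditions. Their delay structure is more general than (1.2), but their results are qualitative. Multiples of the delay are known to occur as critical times for linear equations (see, e.g., [1]). Continuity of optimal solutions with respect to the delay is proved in [2] under uniqueness and normality assumptions. We know of no estimates for the minimum time of (1.2) without the Petrov condition that are uniform in the delay.

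We assume that $f$ is $L$-Lipschitz in the state and that the sets $F(z)=f(z,U)$ are convex and symmetric. For $hL<1$, let $G_h(z)$ be the compact convex set solving
$$G=\operatorname{co}F(z+hG).$$
We prove the following.

- If $nL\tau<1$, the set attainable from rest at $z$ in time $n\tau$ lies between the sets $z+hG_h(z)$ with $h=c_n\tau$ and $h=n\tau$ (Theorem 3.3). Moreover, $T(x)\le C_n(\tau+T_0(x(0)))$ for every closed target (Theorem 5.1). No differentiability or rank condition is needed.
- At a boundary point of a convex target, an index $\kappa\in\{1,\dots,n,\infty\}$ governs the jump of $T$. For small $\tau$ the jump equals $(\kappa-1)\tau$ if $\kappa<\infty$, and it is bounded below independently of $\tau$ otherwise (Theorem 4.1). For compact convex targets, the Petrov condition is therefore necessary even for continuity.
- An analytic driftless system is controllable if and only if it has no proper invariant affine subspace. If $eL\tau\le1$, its orbits are open subsets of affine subspaces (Theorem 3.4).
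- For driftless systems with affine, or analytic and periodic, fields, $T+\tau$ is comparable on constant histories to $S_\tau+\tau$, uniformly for small $\tau$. Here $S_\tau$ is the minimum time of an explicit undelayed system. A local version holds for all analytic Lipschitz fields (Theorem 5.2).

The difference from the undelayed case is that the history acts as a memory. A trajectory can visit several points and return. One delay later, it can use the velocities available at all those points from its current position. We show that this can be iterated, and that $n$ iterations suffice up to a change of scale.

Section 2 contains the hypotheses and notation. Section 3 treats the attainable sets, Section 4 the jumps of $T$, and Section 5 the size of $T$ for small delays. Section 6 lists what remains open.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $d_S$ for the distance from a set $S$, and $d_H$ for the Hausdorff distance. A point $z\in\mathbb R^n$ is identified with the constant history $z\in C([-\tau,0];\mathbb R^n)$.

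### 2.1. The delayed minimum time problem

A control is a measurable function $u:[0,\infty)\to U$, and $y(\cdot;x,u)$ is the solution of (1.2). For a nonempty closed set $\mathcal K$, put
$$T(x)=\inf\{t\ge0:\ y(t;x,u)\in\mathcal K\text{ for some }u\},\qquad \mathcal R=\{x:\ T(x)<\infty\}.$$
The set attainable from rest at $z$ is $\mathcal A(t,z)=\{y(t;z,u):u\text{ a control}\}$. We set $F(S)=f(S\times U)$.

The following two hypotheses hold throughout.

$(H_1)$ $U\subset\mathbb R^m$ is compact, $f$ is continuous, and $|f(z,u)-f(w,u)|\le L|z-w|$ for some $L>0$.

$(H_2)$ For every $z$, the set $F(z)$ is convex and $F(z)=-F(z)$.

The next one is assumed only where stated.

$(H_3)$ $f(z,u)=\sum_{i=1}^m u_if_i(z)$ with real analytic $f_i$, and $U$ is a convex symmetric neighbourhood of $0$.

By Filippov's selection lemma, every solution of $y'(t)\in F(y(t-\tau))$ is generated by a control. We call such solutions trajectories. Since $0\in F(z)$, a trajectory can be stopped at any time, and after a pause of length $\tau$ its history is constant. Gronwall's inequality gives
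$$\big|y(t;x,u)-y(t;\tilde x,u)-(x(0)-\tilde x(0))\big|\le(e^{Lt}-1)\|x-\tilde x\|_\infty .\tag{2.1}$$

### 2.2. A family of convex sets

For $h>0$ and a nonempty compact convex symmetric set $B$, let
$$\Phi_{h,z}(B)=h\operatorname{co}F(z+B).$$
This is a set of the same kind. The map $\Phi_{h,z}$ preserves inclusions, and
$$d_H\big(\Phi_{h,z}(B),\Phi_{h,w}(B')\big)\le hL\big(|z-w|+d_H(B,B')\big).$$
Define
$$B_0(h,z)=\{0\},\qquad B_{k+1}(h,z)=\Phi_{h,z}(B_k(h,z)).$$
These sets increase with $k$ and $h$, and they depend continuously on $z$.

If $hL<1$, then $\Phi_{h,z}$ is a contraction. We denote its fixed point by $hG_h(z)$, so that
$$G_h(z)=\operatorname{co}F(z+hG_h(z))\supset F(z),\qquad B_k(h,z)\subset hG_h(z).$$
The set $G_h(z)$ increases with $h$ and is Lipschitz in $z$ with constant $L/(1-hL)$. Iterating $\Phi_{h,z}$ gives the comparison principle
$$\Phi_{h,z}(B)\subset B\ \Rightarrow\ hG_h(z)\subset B,\qquad B\subset\Phi_{h,z}(B)\ \Rightarrow\ B\subset hG_h(z).\tag{2.2}$$
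The condition $\Phi_{h,z}(B)\subset B$ is the Picard test used to enclose solutions of differential equations in validated numerics [14]. There it gives outer bounds. For (1.2) it will also give inner bounds.

### 2.3. A flag of subspaces

Define
$$V_0(z)=\{0\},\qquad V_{k+1}(z)=\bigcap_{r>0}\operatorname{span}F\big(z+(V_k(z)\cap r\mathbb B)\big).$$
These spaces increase with $k$ and are stationary from $k=n$ on. The spans are independent of $r$ for small $r$. Hence there is $r_0=r_0(z)>0$ such that
$$F\big(z+(V_k(z)\cap r_0\mathbb B)\big)\subset V_{k+1}(z)\quad\text{for all }k.\tag{2.3}$$
Under $(H_3)$, analytic continuation allows $r_0=\infty$.

A convex symmetric set is a neighbourhood of $0$ in its span. By induction, for every $h>0$,
$$\operatorname{span}B_k(h,z)\supset V_k(z),\quad\text{with equality under }(H_3).\tag{2.4}$$

An affine subspace $z+W$ is *invariant* if $F(z+W)\subset W$. It is *invariant near $z$* if $F(w)\subset W$ for all $w\in z+W$ close to $z$. By (2.3) and induction, $z+V_n(z)$ is the smallest affine subspace through $z$ that is invariant near $z$. Under $(H_3)$ it is invariant.

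## 3. Convex estimates for the attainable sets

Put
$$\lambda=\frac1{2n+1},\qquad c_n=\frac{\lambda^{n+1}}{2\cdot3^n}.$$
The first lemma shows that each delay interval performs one iteration of $\Phi$.

**Lemma 3.1.** *Let $k\ge1$, $0<h\le\tau$, $t_1=(k-1)\tau+h$ and $P=B_k(\lambda^{k+1}h,z)$. There are controls $u_b$, $b\in P$, such that*
$$y(t_1;z,u_b)=z+b,$$
*and such that $b\mapsto y(t_1;x,u_b)$ is continuous for every history $x$.*

*Proof.* We use Auerbach's argument. If $S\subset\mathbb R^n$ is compact and contains $0$, there are $w_1,\dots,w_n\in S$ and linear forms $\ell_1,\dots,\ell_n$ with
$$v=\sum_i\ell_i(v)w_i,\qquad|\ell_i(v)|\le1\qquad(v\in\operatorname{co}S).\tag{3.1}$$
Indeed, choose in $S$ a basis of $\operatorname{span}S$ of maximal volume, apply Cramer's rule, and complete the list with zeros.

For an interval $I$, let $I^*$ be the concentric interval of length $\lambda|I|$. We prove the following by induction on $k\ge0$.

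*Claim.* Let $I\subset[0,\tau]$ be a closed interval of positive length, and let $b\in B_k(\lambda^{k+1}|I|,z)$. There is a trajectory $y$ on $[-\tau,k\tau]$ that equals $z$ outside $\bigcup_{0\le l<k}(\mathring I+l\tau)$ and equals $z+b$ on $I^*+(k-1)\tau$.

For $k=0$, take $y\equiv z$. Let $k\ge1$ and $\eta=\lambda^{k+1}|I|$. Apply (3.1) to $S=F(z+B_{k-1}(\eta,z))$. This gives points $b_i\in B_{k-1}(\eta,z)$ and vectors $w_i\in F(z+b_i)$, independent of $b$, with
$$b=\sum_i s_iw_i,\qquad s_i=\ell_i(b),\qquad|s_i|\le\eta\le\lambda^2|I|.$$

Divide $I$ into consecutive equal intervals $I_{-n},\dots,I_n$. Then $I_0=I^*$ and $\eta=\lambda^k|I_j|$. For $j\ne0$, the inductive hypothesis applied to $I_j$ and $b_{|j|}$ gives a trajectory $y_j$ on $[-\tau,(k-1)\tau]$. The sets $\mathring I_j+\tau\mathbb Z$ are disjoint, and each contains $t-\tau$ whenever it contains $t$. Therefore
$$y=z+\sum_{j\neq0}(y_j-z)$$
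is a trajectory on $[-\tau,(k-1)\tau]$, and it ends at $z$. Moreover, $y(t-\tau)=z+b_{|j|}$ for $t$ in the interval $J_j=I_j^*+(k-1)\tau$, which has length $\lambda^2|I|$.

Extend $y$ up to time $k\tau$ by setting
$$y'=\frac{s_iw_i}{\lambda^2|I|}\ \text{ on }J_{-i},\qquad y'=-\frac{s_iw_i}{\lambda^2|I|}\ \text{ on }J_i\qquad(1\le i\le n),$$
and $y'=0$ elsewhere. These velocities are admissible by $(H_2)$. The trajectory is at $z+b$ throughout $I_0+(k-1)\tau$, and it returns to $z$ before the end of $I+(k-1)\tau$. This proves the claim.

Now take $I=[0,h]$. The trajectory built up to time $(k-1)\tau$ does not depend on $b$. Let $\bar u$ be a control that generates it and then keeps it at $z$. Choose $u_i^\pm\in U$ with $f(z+b_i,u_i^\pm)=\pm w_i$. On the initial part of $J_{-i}$ of length $|s_i|$, let $u_b$ equal $u_i^+$ or $u_i^-$ according to the sign of $s_i$. Elsewhere let $u_b=\bar u$.

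For any history $x$, the delayed state $y(t-\tau;x,u_b)$ is independent of $b$ when $t\le k\tau$. Hence $y(t_1;x,u_b)$ is a Lipschitz function of $(s_1,\dots,s_n)$, and so of $b$. For $x=z$ it equals $z+\sum s_iw_i=z+b$. ∎

The second lemma shows that $n$ iterations suffice. The contraction estimate alone does not give this, since $G_h(z)$ may be arbitrarily thin.

**Lemma 3.2.** *If $hL\le1$ and $\varepsilon=3^{-n}h/2$, then $\varepsilon G_\varepsilon(z)\subset B_n(h,z)$.*

*Proof.* Take $z=0$ and put $\eta=3^{-n}h$, so that $nL\eta\le1/2$. Start from $E_0=Q_0=\{0\}$. For $j=1,\dots,n$, let
$$\delta_j=\max\{d_{E_{j-1}}(v):\ v\in F(\eta Q_{j-1})\},$$
and let $v_j$ attain the maximum. Choose a unit vector $e_j\perp E_{j-1}$ with $v_j-\delta_je_j\in E_{j-1}$, and set
$$E_j=E_{j-1}+\mathbb Re_j,\qquad Q_j=Q_{j-1}+[-\delta_j,\delta_j]e_j .$$

Let $m_j=\max_{i\ge j}\delta_i$. Every point of $\eta Q_n$ is within $n\eta m_j$ of $\eta Q_{j-1}$. By $(H_1)$,
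$$d_{E_{j-1}}(v)\le\delta_j+m_j/2\qquad\text{for all }v\in F(\eta Q_n).\tag{3.2}$$
For $i\ge j$ we have $\delta_i=d_{E_{i-1}}(v_i)\le d_{E_{j-1}}(v_i)$. Applying (3.2) to these $v_i$ gives $m_j\le2\delta_j$. Then (3.2) gives $|v\cdot e_j|\le2\delta_j$ for all $v\in F(\eta Q_n)$, that is,
$$F(\eta Q_n)\subset2Q_n .\tag{3.3}$$
By (2.2), $\varepsilon G_\varepsilon(0)\subset\eta Q_n$.

Let $P_j=\operatorname{co}\{\pm v_1,\dots,\pm v_j\}$. By (3.3), $v_j-\delta_je_j\in2Q_{j-1}$. Thus $Q_j\subset3Q_{j-1}+[-1,1]v_j$, and induction gives $Q_j\subset\frac12(3^j-1)P_j$. In particular, $\eta Q_j\subset hP_j$.

If $\eta Q_{j-1}\subset B_{j-1}(h,0)$, then $v_1,\dots,v_j\in F(B_{j-1}(h,0))$, and so $\eta Q_j\subset hP_j\subset B_j(h,0)$. By induction, $\eta Q_n\subset B_n(h,0)$. ∎

**Theorem 3.3.** *Assume $(H_1)$, $(H_2)$ and $nL\tau<1$. Then, for every $z\in\mathbb R^n$,*
$$z+c_n\tau\,G_{c_n\tau}(z)\ \subset\ \mathcal A(n\tau,z)\ \subset\ z+n\tau\,G_{n\tau}(z).$$

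*Proof.* Lemma 3.2 gives $c_n\tau G_{c_n\tau}(z)\subset B_n(\lambda^{n+1}\tau,z)$. The first inclusion then follows from Lemma 3.1 with $k=n$ and $h=\tau$.

For the second, let $1\le k\le n$, and suppose that $y(t;z,u)-z\in B_{k-1}(n\tau,z)$ for $t\le(k-1)\tau$. Then, for $0\le t\le k\tau$,
$$y(t;z,u)-z\in t\operatorname{co}F(z+B_{k-1}(n\tau,z))\subset B_k(n\tau,z).$$
Induction gives $\mathcal A(n\tau,z)-z\subset B_n(n\tau,z)\subset n\tau G_{n\tau}(z)$. ∎

We next describe the orbit $\mathcal O(z)=\bigcup_{t\ge0}\mathcal A(t,z)$.

**Theorem 3.4.** *Assume $(H_1)$ and $(H_2)$.*

*(i) Let $\tau>0$ be arbitrary. If $V_n(z)=\mathbb R^n$ for every $z$, then $\mathcal R=C([-\tau,0];\mathbb R^n)$ for every target. Under $(H_3)$ the converse holds, and the condition means that no proper affine subspace is invariant.*

*(ii) Assume $(H_3)$ and $eL\tau\le1$. Then*
$$\Omega=\{w\in z+V_n(z):\ V_n(w)=V_n(z)\}$$
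*is open in the affine subspace $z+V_n(z)$, and $\mathcal O(z)$ is the connected component of $z$ in $\Omega$.*

*Proof.* Suppose that either $V_n\equiv\mathbb R^n$ or $(H_3)$ holds. Put $V=V_n(z)$. Then $A=z+V$ is invariant, so trajectories starting from rest at $z$ stay in $A$. We may assume $V\neq\{0\}$.

For $w\in A$, let $\rho(w)$ be the largest $r\ge0$ such that $V\cap r\mathbb B\subset B_n(\lambda^{n+1}\tau,w)$. Since these convex sets lie in $V$, the function $\rho$ is continuous. By (2.4), it is positive exactly on $\Omega$. So $\Omega$ is open in $A$.

By Lemma 3.1, from rest at $w$ we can reach any point of $A$ within distance $\rho(w)$, and then come to rest there. Subdividing a path in $\Omega$ shows that $\mathcal O(z)$ contains the component of $z$. Every history becomes constant after a pause, so the first assertion of (i) follows. The converse follows from $\mathcal O(z)\subset A$.

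For (ii), it remains to show that a trajectory $y$ starting from rest at $z$ never meets a point $w\in A\setminus\Omega$. The subspace $A'=w+V_n(w)$ is invariant and strictly smaller than $A$, so $z\notin A'$. By invariance and $(H_1)$, the function $d(t)=d_{A'}(y(t))$ satisfies $d'(t)\ge-Ld(t-\tau)$. Hence $g(t)=e^{t/\tau}d(t)$ satisfies
$$\tau g'(t)\ge g(t)-g(t-\tau)\quad\text{for a.e. }t>0.$$
The function $g$ is positive and strictly increasing on $[-\tau,0]$. If there were a first $t_1>0$ with $g(t_1)=g(t_1-\tau)$, then $g$ would be strictly increasing on $[-\tau,t_1]$, a contradiction. So $g$ increases for all time, and $y$ never meets $A'$. ∎

**Remark 3.1.** The constant $1/e$ is the classical oscillation threshold, and it cannot be increased in (ii). For $f(z,u)=uz$ on $\mathbb R$, with $|u|\le1$ and $z=1$, we have $\Omega=\mathbb R\setminus\{0\}$. If $\tau>1/e$, every solution of $y'(t)=-y(t-\tau)$ has a zero [10].

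## 4. Jumps of the value function

Let $\mathcal K$ be closed and convex, with normal cone $N_{\mathcal K}(z)$ at $z\in\partial\mathcal K$. Define
$$\kappa(z)=\inf\{k:\ N_{\mathcal K}(z)\cap V_k(z)^\perp=\{0\}\}\in\{1,\dots,n,\infty\}.$$
For $\mathcal K=\{z\}$, this is the first $k$ with $V_k(z)=\mathbb R^n$. Since $T(z)=0$, the upper limit below is the jump of $T$ at the constant history $z$.

**Theorem 4.1.** *Assume $(H_1)$ and $(H_2)$. Let $\mathcal K$ be closed and convex, and let $z\in\partial\mathcal K$. There is $t_0>0$, depending only on $f$ and $z$, such that for every $\tau>0$,*
$$\min\{(\kappa(z)-1)\tau,\ t_0\}\ \le\ \limsup_{\|x-z\|_\infty\to0}T(x)\ \le\ (\kappa(z)-1)\tau .$$
*The lower bound already holds along constant histories. Under $(H_3)$ one can take $t_0=1/(2L)$.*

*Proof. Upper bound.* Suppose that $k=\kappa(z)<\infty$. Fix $0<h\le\tau$, and take $P$, $t_1$ and $u_b$ from Lemma 3.1.

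The convex set $W=\mathcal K-z-P$ contains a ball $\rho\mathbb B$ with $\rho>0$. Otherwise some $\nu\ne0$ would satisfy $\nu\cdot w\le0$ for all $w\in W$. Then $\nu\in N_{\mathcal K}(z)$ and, as $P$ is symmetric, $\nu\perp P$. By (2.4), this contradicts the definition of $k$.

Let $\|x-z\|_\infty\le\rho e^{-Lt_1}$. By (2.1) and Lemma 3.1,
$$y(t_1;x,u_b)=z+b+E(b),$$
where $E:P\to\rho\mathbb B$ is continuous. The set-valued map
$$b\longmapsto\{b'\in P:\ z+b'+E(b)\in\mathcal K\}$$
has closed graph and convex values. Its values are nonempty because $E(b)\in W$. By Kakutani's theorem it has a fixed point, and hence $T(x)\le(k-1)\tau+h$. Since $h$ is arbitrary, the upper bound follows.

*Lower bound.* Take $r_0$ from (2.3), and let $M_0>0$ bound $|f|$ on $(z+r_0\mathbb B)\times U$. Put
$$t_0=\min\{1/(2L),\,r_0/M_0\}.$$
Trajectories starting from rest at $z$ stay in $z+r_0\mathbb B$ up to time $t_0$. Under $(H_3)$ take instead $r_0=\infty$ and $t_0=1/(2L)$. In both cases, (2.3) and induction on $j$ give
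$$y(t;z,u)\in z+V_j(z)\qquad\text{for }t\le\min\{j\tau,t_0\}.$$

Let $0\le j<\kappa(z)$, and choose a unit vector $\nu\in N_{\mathcal K}(z)\cap V_j(z)^\perp$. For $\varepsilon>0$, any control $u$, and $0\le t\le\min\{j\tau,t_0\}$, estimate (2.1) gives
$$\nu\cdot\big(y(t;z+\varepsilon\nu,u)-z\big)\ge(2-e^{Lt})\varepsilon>0 .$$
The trajectory is therefore outside $\mathcal K$ at these times. So $T(z+\varepsilon\nu)\ge\min\{j\tau,t_0\}$ for every $\varepsilon>0$ and every $j<\kappa(z)$. ∎

Let $\pi$ be the projection onto $\mathcal K$. The Petrov condition, in the form used in [7], requires $\mu,\sigma>0$ such that
$$\min_{u\in U}f(w,u)\cdot\frac{w-\pi(w)}{|w-\pi(w)|}\le-\mu\qquad\text{whenever }0<d_{\mathcal K}(w)<\sigma.\tag{4.1}$$

**Corollary 4.2.** *Assume $(H_1)$ and $(H_2)$. Let $\mathcal K$ be compact and convex, and let $\tau>0$.*

*(i) $T$ is continuous at every constant history $z\in\partial\mathcal K$ if and only if (4.1) holds.*

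*(ii) If $\kappa<\infty$ on $\partial\mathcal K$, then $\mathcal R$ is open, and $\limsup_{\tilde x\to x}T(\tilde x)\le T(x)+n\tau$ for all $x\in\mathcal R$.*

*Proof.* By Theorem 4.1, the continuity in (i) is equivalent to $\kappa\equiv1$. By symmetry, this means that $\min_uf(z,u)\cdot\nu<0$ for every $z\in\partial\mathcal K$ and every unit vector $\nu\in N_{\mathcal K}(z)$. These pairs $(z,\nu)$ form a compact set, so $(H_1)$ gives (4.1). Conversely, apply (4.1) at $w=z+\varepsilon\nu$ and let $\varepsilon\to0$.

For (ii), take a control that steers $x$ to a point $z\in\mathcal K$ at time $t$ and keeps it there until time $t+\tau$. Apply the same control to $\tilde x$. By (2.1), the resulting history at time $t+\tau$ tends to the constant $z$ as $\tilde x\to x$. Hence $\limsup T(\tilde x)\le t+\tau+(n-1)\tau$, by Theorem 4.1 if $z\in\partial\mathcal K$ and trivially otherwise. Now let $t\to T(x)$. ∎

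**Example 4.1.** Let $n\ge2$, $U=[-1,1]$ and
$$f(z,u)=u\,(1,\sin z_1,\sin^2z_1,\dots,\sin^{n-1}z_1).$$
Without delay the state moves on a curve. With delay, $V_1(z)$ is a line and $V_2(z)=\mathbb R^n$ at every point. So the single input steers any history to any point. For a point target and $\tau\le1/(2L)$, the jump of $T$ at the target is exactly $\tau$, whatever the dimension.

## 5. Size of the value function for small delays

The first result of this section compares (1.2) with (1.1). It applies even to a point target and a single Lipschitz vector field.

**Theorem 5.1.** *Assume $(H_1)$, $(H_2)$ and $nL\tau<1$. For every closed target and every history $x$,*
$$T(x)\le(n+1)\tau+\frac{2(n+1)}{c_n}\,T_0(x(0)).$$

A matching lower bound must account for the directions created by the delay. Under $(H_3)$, these are the elementary differentials of Runge–Kutta theory [11, Ch. III].

Fix $N\ge1$ and put $\Theta_0=\emptyset$. Let $\Theta_{k+1}$ consist of the rooted trees $\gamma=[\gamma_1,\dots,\gamma_j]_i$, where $1\le i\le m$, $0\le j\le N$ and $\gamma_l\in\Theta_k$. Define
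$$|\gamma|=1+\sum_l|\gamma_l|,\qquad f_\gamma=D^jf_i\,(f_{\gamma_1},\dots,f_{\gamma_j}),$$
so that $f_\gamma=f_i$ when $j=0$. Finally, set
$$Z_\tau(z)=\operatorname{co}\{\pm\tau^{|\gamma|-1}f_\gamma(z):\ \gamma\in\Theta_n\}.$$

For $Q\subset\mathbb R^n$, let $S^Q_\tau(z)$ be the minimum time to reach $\mathcal K$ from $z$, without leaving $Q$, for the undelayed system $\eta'\in Z_\tau(\eta)$. Let $T^Q(z)$ be the same quantity for (1.2) with constant history $z$. We omit $Q$ when $Q=\mathbb R^n$.

**Theorem 5.2.** *Assume $(H_1)$–$(H_3)$. Let $Q$ be compact, or let $Q=\mathbb R^n$ with the $f_i$ either all affine or all $\mathbb Z^n$-periodic. There are $N$, $C$ and $\tau_0>0$, independent of the closed target $\mathcal K$, with the following property. For $0<\tau\le\tau_0$, $z\in Q$ and every history $x$ with $x(0)=z$,*
$$z+C^{-1}\tau Z_\tau(z)\subset\mathcal A(n\tau,z)\subset z+C\tau Z_\tau(z),\tag{5.1}$$
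$$T(x)\le C\big(S_\tau^Q(z)+\tau\big),\qquad S^Q_\tau(z)\le C\,T^Q(z).\tag{5.2}$$
*In particular, in the affine and periodic cases,*
$$C^{-1}S_\tau(z)\le T(z)\le C\big(S_\tau(z)+\tau\big).$$

The proofs need three lemmas. The first two use only $(H_1)$ and $(H_2)$.

**Lemma 5.3.** *Let $h,s>0$ with $(h+s)L<1$.*

*(a) If $w\in z+sG_{h+s}(z)$, then $G_h(w)\subset G_{h+s}(z)$.*

*(b) If $w\in z+sG_h(z)$, then $G_h(z)\subset G_{h+s}(w)$.*

*Proof.* For (a), put $G=G_{h+s}(z)$. Then $w+hG\subset z+(h+s)G$, so $\Phi_{h,w}(hG)\subset hG$.

For (b), put $G=G_h(z)$. By symmetry, $z+hG\subset w+(h+s)G$, so $(h+s)G\subset\Phi_{h+s,w}((h+s)G)$.

In both cases (2.2) concludes the proof. ∎

**Lemma 5.4.** *(i) Let $nL\tau<1$ and $h=c_n\tau/2$. If $\eta'\in G_h(\eta)$ on $[0,t]$, then every history $x$ with $x(0)=\eta(0)$ can be steered to $\eta(t)$ in time at most $(n+1)\tau(1+t/h)$.*

*(ii) Let $D\ge1$, $h=D\tau$ and $2hL<1$. Let $y$ be a trajectory with constant history. If $G_{2h}(w)\subset DG_h(w)$ at every point $w$ of $y$, then $y'(t)\in G_{2h}(y(t))$ for a.e. $t\ge0$ in its interval of definition.*

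*Proof.* (i) Fix $t'\in[0,t)$ and put $z=\eta(t')$, $G=G_{2h}(z)$. For $0\le r\le\min\{h,t-t'\}$, let $\varphi(r)=d_G(\eta'(t'+r))$. Then $\eta(t'+r)$ is within $\int_0^r\varphi$ of a point $w\in z+hG$. Lemma 5.3(a) gives $G_h(w)\subset G$. Since $G_h$ is $2L$-Lipschitz, $\varphi(r)\le2L\int_0^r\varphi$ a.e., and so $\varphi=0$ a.e.

It follows from Theorem 3.3 that
$$\eta(t'+r)\in z+hG_{2h}(z)\subset\mathcal A(n\tau,z).$$
Divide $[0,t]$ into at most $1+t/h$ intervals of length at most $h$. For each of them the delayed system pauses for a time $\tau$, and then reaches the next point in time $n\tau$.

(ii) Put $w_j=y(j\tau)$ and $I_j=[j\tau,(j+1)\tau]$, truncating the last interval if necessary. We show by induction that $y'\in G_h(w_j)$ a.e. on $I_j$. For $j=0$ this holds because $y'\in F(w_0)$.

Suppose it holds for $j$. For $t\in I_j$ we have $y(t)\in w_j+\tau G_h(w_j)$, so Lemma 5.3(b) gives
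$$G_h(w_j)\subset G_{h+\tau}(y(t))\subset G_{2h}(y(t)).\tag{5.3}$$
Using (5.3) at time $(j+1)\tau$, we obtain for all $t\in I_j$
$$y(t)-w_{j+1}\in\tau G_h(w_j)\subset\tau G_{2h}(w_{j+1})\subset hG_h(w_{j+1}).$$
Hence $y'\in F(w_{j+1}+hG_h(w_{j+1}))\subset G_h(w_{j+1})$ a.e. on $I_{j+1}$. This completes the induction, and (5.3) gives the conclusion. ∎

**Lemma 5.5.** *Under the hypotheses of Theorem 5.2, there are $N$, $C_0\ge1$ and $h_0>0$ such that*
$$C_0^{-1}Z_h(z)\subset G_h(z)\subset C_0Z_h(z)\qquad(z\in Q,\ 0<h\le h_0).$$

*Proof.* The symbol $\asymp$ denotes two-sided bounds with constants depending only on $f$, $U$ and $Q$.

*Step 1.* We show that there are $N$ and $r_1>0$ such that
$$\max_{|s|\le1}|p\cdot f_i(z+sv)|\asymp\max_{0\le j\le N}|p\cdot D^jf_i(z)(v,\dots,v)|\tag{5.4}$$
for all $i$, $z\in Q$, $|p|=1$ and $|v|\le r_1$. For affine fields this holds with $N=1$ and $r_1=\infty$. The periodic case reduces to the compact one. For compact $Q$ we use a standard Noetherian argument (cf. [9]).

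Consider the analytic function $\phi(s,z,p,\omega)=p\cdot f_i(z+s\omega)$. Rings of analytic germs are Noetherian. So near each point $(0,z,p,\omega)$ there is a relation
$$\partial_s^{N+1}\phi=\sum_{j\le N}a_j\partial_s^j\phi$$
with analytic coefficients. Differentiating it gives such a relation for every larger $N$. By compactness there are $N$, $K\ge1$ and $0<r_1\le1$ with
$$|\partial_s^{N+1}\phi|\le K\max_{j\le N}|\partial^j_s\phi|\qquad(|s|\le r_1,\ z\in Q,\ |p|=|\omega|=1).$$

For $|v|\le r_1$, the function $\psi(s)=p\cdot f_i(z+sv)$ therefore satisfies
$$|\psi^{(N+1)}|\le K|v|\max_{j\le N}|\psi^{(j)}|\quad\text{on }[-1,1].$$
Let $\beta=\max_{j\le N}|\psi^{(j)}(0)|$. Gronwall's inequality gives $\max_{j\le N}|\psi^{(j)}|\le e^K\beta$ on $[-1,1]$. So $\psi$ differs from its Taylor polynomial of degree $N$ by at most $Ke^Kr_1\beta$. The uniform norm of that polynomial on $[-1,1]$ is comparable to $\beta$, with constants depending only on $N$. Decreasing $r_1$ gives (5.4).

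*Step 2.* Take $h$ so small that $B_k:=B_k(h,z)\subset r_1\mathbb B$ for all $z\in Q$ and $k\le n$. Put $Y_0=\{0\}$ and
$$Y_k=\operatorname{co}\{\pm h^{|\gamma|}f_\gamma(z):\gamma\in\Theta_k\}\qquad(k\ge1).$$
We prove by induction that $B_k$ and $Y_k$ are each contained in a constant multiple of the other.

Assume this for $k$. By (5.4), the support function of $B_{k+1}$ at a unit vector $p$ is comparable to
$$h\max_i\max_{v\in B_k}|p\cdot f_i(z+v)|\asymp h\max_{i,\,j\le N}\ \max_{v\in Y_k}|p\cdot D^jf_i(z)(v,\dots,v)|.$$
By polarization, this is comparable to
$$h\max_{i,\,j\le N}\ \max_{v_1,\dots,v_j\in Y_k}|p\cdot D^jf_i(z)(v_1,\dots,v_j)|.$$
By multilinearity, the last maximum is attained at vertices of $Y_k$. The last expression is therefore the support function of $Y_{k+1}$, which completes the induction.

Finally, $Y_n=hZ_h(z)$, and Lemma 3.2 gives
$$B_n(h,z)\subset hG_h(z)\subset B_n(2\cdot3^nh,z).$$
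With $R=\max_{\gamma\in\Theta_n}|\gamma|$, we also have
$$Z_h(z)\subset Z_{ah}(z)\subset a^RZ_h(z)\qquad(a\ge1).\tag{5.5}$$
The lemma follows. ∎

*Proof of Theorem 5.1.* Since $F(z)\subset G_h(z)$, Lemma 5.4(i) applies to every trajectory of (1.1). ∎

*Proof of Theorem 5.2.* The inclusions (5.1) follow from Theorem 3.3, Lemma 5.5 and (5.5).

For small $\tau$, Lemma 5.5 and (5.5) give $Z_\tau\subset C_1G_{c_n\tau/2}$ on $Q$, with $C_1$ independent of $\tau$. A solution of $\eta'\in Z_\tau(\eta)$ in $Q$, slowed down by the factor $C_1$, thus satisfies the hypothesis of Lemma 5.4(i). This proves the first inequality in (5.2).

Put $D=2^RC_0^2$. By Lemma 5.5 and (5.5), $G_{2h}\subset DG_h$ on $Q$ whenever $2h\le h_0$. For small $\tau$, Lemma 5.4(ii) shows that every trajectory in $Q$ with constant history satisfies
$$y'\in G_{2D\tau}(y)\subset C_2Z_\tau(y),\qquad C_2=C_0(2D)^R .$$
Slowing it down by the factor $C_2$ proves the second inequality. ∎

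**Example 5.1.** Let $f(z,u)=uAz$ with $|u|\le1$, where $A=\operatorname{diag}(a_1,\dots,a_n)$ has distinct nonzero entries. Let $\mathcal K=\{w\}$, with $z$ and $w$ in the open positive orthant. The Vandermonde system
$$\log(w_i/z_i)=\sum_{j=1}^na_i^j\,\xi_j\qquad(1\le i\le n)$$
determines $\xi\in\mathbb R^n$.

The nonzero fields $f_\gamma$ with $\gamma\in\Theta_n$ are $A^jz$, $1\le j\le n$, and $|\gamma|=j$. They are constant in logarithmic coordinates, so $S_\tau(z)=\sum_j|\xi_j|\tau^{1-j}$. Theorem 5.2 gives
$$T(z)+\tau\ \asymp\ \tau+|\xi_1|+\frac{|\xi_2|}{\tau}+\dots+\frac{|\xi_n|}{\tau^{n-1}}$$
for small $\tau$, with constants depending only on $A$. Thus each of the rates $\tau^{-1},\dots,\tau^{1-n}$ occurs. By Theorem 4.1, the jump at the target is $(n-1)\tau$ for small $\tau$.

**Remark 5.1.** The factor multiplying $T_0$ in Theorem 5.1 cannot be replaced by $1+o(1)$ as $\tau\to0$. In $\mathbb C=\mathbb R^2$, take $f(z,u)=iuz$ with $|u|\le1$, and $\mathcal K=\{e^{i}\}$. Then $T_0(1)=1$.

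Suppose that, along a sequence $\tau\to0$, the target is reached from rest at $1$ in times $t_\tau\le1+o(1)$. Since $y(t)=\exp(i\int_0^tu)+O(\tau)$, this forces $t_\tau\to1$ and $\int_0^{t_\tau}|1-u|\to0$. Setting $u=0$ for negative times, we have
$$\tfrac12(|y|^2)'(t)=u(t)\int_{t-\tau}^tu(s)\,ds+O(\tau^2).$$
Hence $|y(t_\tau)|^2=1+2\tau+o(\tau)$, which is impossible. Therefore $\liminf_{\tau\to0}T(1)>T_0(1)$.

## 6. Conclusions

For Lipschitz systems with convex symmetric velocity sets and a pure state delay, the convex sets $G_h(z)$ and the flag $V_k(z)$ play the role that Lie brackets play without delay. For compact convex targets there is no Hölder regime beyond the Petrov condition: if that condition fails, $T$ is discontinuous. For small delays, the jump at a boundary point of finite index is an integer multiple of $\tau$.

Several questions remain open. Lemma 3.1 uses the ability to stop and to reverse, so systems with drift are not covered. The lower bound in Theorem 5.2 is proved only for analytic fields and constant histories, and the constants are not optimized. We also do not know whether, without the Petrov condition, $T$ is semiconcave on an open dense set of histories.
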